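\documentclass[letterpaper,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\hW}{\hat{W}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uv}{\overline{v}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of ultimate boundedness for a corrected concurrent learning scheme in $N$-player nonzero-sum differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that a concurrent learning-based actor-critic scheme for an $N$-player game with known control-affine dynamics has uniformly ultimately bounded state, weight errors, and policy errors, provided a rank condition holds and the gains satisfy sufficient conditions on a large enough ball. The result is the main theorem of Kamalapurkar, Klotz, and Dixon (2013), with the indices of the actor update law and two constants corrected. An example shows that the theorem is false for the actor law as printed. The proof writes the update laws as a linear system with skew-symmetric coupling, which removes the quadratic expansion of the Bellman errors and all cubic terms from the analysis.
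\end{abstract}

\section{Introduction}

When several controllers act on one system and each has its own cost, a natural goal is a set of feedback policies from which no controller gains by deviating alone. The value functions of such a feedback-Nash equilibrium solve coupled Hamilton-Jacobi (HJ) equations \cite{Starr,Basar}. These equations rarely have closed-form solutions, and actor-critic methods approximate them online by reducing their residuals, the Bellman errors (BEs).

In \cite{VL}, an actor-critic method for nonzero-sum games is analyzed under persistence of excitation. In \cite{KKD}, following the concurrent learning idea of \cite{CJ}, the BEs are also evaluated at fixed sample points, and uniformly ultimately bounded (UUB) convergence is asserted under a rank condition on those points. An extension to uncertain drift appears in \cite{JAS}. The present paper concerns the theorem of \cite{KKD}.

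The proof in \cite{KKD}, like the single-player proofs in \cite{KWD,KRD}, expands the BEs in the weight errors, once along the trajectory and once at the sample points. The expansions and the actor law are inserted into a Lyapunov derivative. The result is cubic in the weight errors, and its terms must be matched, cancelled, and bounded. That calculation is not displayed in \cite{KKD}, and the saturation of the least-squares gain is left to a remark on switched systems.

In this paper, the calculation is avoided. The matrix through which the actor weights drive the critics is the negative transpose of the matrix in the compensation term of the actors. If this matrix is left unexpanded, it drops out of the Lyapunov derivative, and only two forcing terms, both affine in the actor error apart from bounded factors, have to be estimated. The same use of a state-dependent skew-symmetric matrix is familiar from robot control \cite{SL}. The Lyapunov function and the form of the gain conditions are those of \cite{KKD}, and the final comparison argument is the standard one behind \cite[Thm.~4.18]{Khalil}. No estimate from these works is assumed.

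The statement in \cite{KKD} cannot be proved literally. Two indices are interchanged in its actor law, and Remark~\ref{rem:false} gives a two-player game that meets all its hypotheses and has unbounded weights. Theorem~\ref{thm} uses the corrected law and repairs two arithmetic slips in the constants. Under the rank condition, the gain conditions, and the ball selection of \cite{KKD}, so corrected, it gives the bounds claimed there for every $N$, with approximation errors included. Remark~\ref{rem:printed} shows that the gain conditions exactly as printed also suffice for the corrected law, if they hold on a suitably enlarged ball.

\section{Problem formulation and exact solution}

The players $i=1,\dots,N$ control the system
\begin{equation}
\dot x=f(x)+\sum_{j}g_j(x)u_j,\qquad x\in\mathbb{R}^n,\label{eq:sys}
\end{equation}
where $f$ and $g_j$ are known and locally Lipschitz, $f(0)=0$, and $\|g_j\|\le\overline g_j$. Player $i$ minimizes the integral over $[t_0,\infty)$ of $x^TQ_ix+\sum_ju_j^TR_{ij}u_j$. The cost matrices are symmetric, with $Q_i\succ0$, $R_{ii}\succ0$, and $R_{ij}\succeq0$. Let $q_i\triangleq\lambda_{\min}(Q_i)$, $G_j\triangleq g_jR_{jj}^{-1}g_j^T$, and $G_{ij}\triangleq g_jR_{jj}^{-1}R_{ij}R_{jj}^{-1}g_j^T$. Gradients are row vectors.

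As in \cite{KKD}, the equilibrium value functions $V_i^*$ are assumed to be continuously differentiable, positive definite solutions of the HJ equations
\begin{equation}
\nabla V_i^*\Big(f+\sum_jg_ju_j^*\Big)=-x^TQ_ix-\frac14\sum_j\nabla V_j^*G_{ij}\nabla V_j^{*T},\label{eq:HJ}
\end{equation}
where $u_j^*=-\frac12R_{jj}^{-1}g_j^T\nabla V_j^{*T}$ are the equilibrium policies.

\section{Approximate solution}

\subsection{Value function approximation}

Write $V_i^*=W_i^T\sigma_i+\epsilon_i$, where $\sigma_i:\mathbb{R}^n\to\mathbb{R}^{p_i}$ is a continuously differentiable basis, $\|W_i\|\le\overline W_i$ with $\overline W_i>0$, and $\epsilon_i$ is the approximation error. Primes denote Jacobians. Player $i$ keeps critic weights $\hW_{ci}$ and actor weights $\hW_{ai}$, and applies
\begin{equation}
\hat u_i=-\tfrac12R_{ii}^{-1}g_i^T\sigma_i'^T\hW_{ai}.\label{eq:u}
\end{equation}
With $S_{ij}\triangleq\sigma_j'G_{ij}\sigma_j'^T$, the BE and its regressor are
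\begin{align}
\hat\delta_i&\triangleq\omega_i^T\hW_{ci}+x^TQ_ix+\frac14\sum_j\hW_{aj}^TS_{ij}\hW_{aj},\label{eq:BE}\\
\omega_i&\triangleq\sigma_i'f-\frac12\sum_j\sigma_i'G_j\sigma_j'^T\hW_{aj}.\nonumber
\end{align}
Let $\rho_i\triangleq1+\nu_i\omega_i^T\Gamma_i\omega_i$ and $\psi_i\triangleq\omega_i/\rho_i$, where $\Gamma_i$ is the least-squares gain. The gains $\nu_i,\beta_i,\eta_{c1i},\eta_{c2i},\eta_{a1i},\eta_{a2i}$ are positive constants.

Player $i$ has sample points $x_{i1},\dots,x_{iM_i}$. For a function $\phi$ of the state, which may also depend on the current weights and $\Gamma_i$, put
\[
\langle\phi\rangle_i\triangleq\eta_{c1i}\,\phi(x(t))+\frac{\eta_{c2i}}{M_i}\sum_{k=1}^{M_i}\phi(x_{ik}).
\]

\begin{assumption}\label{ass}
There are constants $\underline c_{xi}>0$ such that, along the solution,
$\frac1{M_i}\sum_k(\psi_i\omega_i^T)(x_{ik})\succeq\underline c_{xi}I$ for all $i$.
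\end{assumption}

With $K_{ij}\triangleq\frac14\langle\psi_i\hW_{aj}^TS_{ij}\rangle_i\in\mathbb{R}^{p_i\times p_j}$, the update laws are
\begin{align}
\dot{\hW}_{ci}&=-\Gamma_i\langle\psi_i\hat\delta_i\rangle_i,\label{eq:critic}\\
\dot\Gamma_i&=\chi_i\big(\beta_i\Gamma_i-\eta_{c1i}\Gamma_i\psi_i\psi_i^T\Gamma_i\big),\label{eq:Gamma}\\
\dot{\hW}_{ai}&=\eta_{a1i}(\hW_{ci}-\hW_{ai})-\eta_{a2i}\hW_{ai}+\sum_jK_{ji}^T\hW_{cj}.\label{eq:actor}
\end{align}
Here $0\prec\Gamma_i(t_0)\preceq\overline\Gamma_iI$, and the saturation switch $\chi_i(t)\in[0,1]$ keeps $\Gamma_i\preceq\overline\Gamma_iI$. Solutions are maximal and understood in the sense of Filippov. Relations between derivatives hold almost everywhere.

Equations (\ref{eq:critic}) and (\ref{eq:Gamma}) are those of \cite{KKD}. The last term of (\ref{eq:actor}) is printed in \cite[(13)]{KKD} as $\sum_jK_{ij}^T\hW_{ci}$, which adds vectors of the different lengths $p_j$. In (\ref{eq:actor}), each actor compensates for its own effect on every critic, following the pattern of the tuning laws in \cite{VL}.

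\section{Stability analysis}

Let $c_i\triangleq W_i-\hW_{ci}$ and $a_i\triangleq W_i-\hW_{ai}$, and let $Z$ stack $x$ and all $c_i$ and $a_i$. Fix a closed ball $\cZ=\{\|Z\|\le\overline s\}$. On $\cZ$, let $\|f\|\le L_f\|x\|$, $\|\sigma_i'\|\le\overline\sigma_i'$, and $\|\epsilon_i'\|\le\overline\epsilon_i'$.

Let $\underline\Gamma_i>0$ be such that $\Gamma_i\succeq\underline\Gamma_iI$ for as long as $Z$ stays in $\cZ$. Such a constant exists (cf.\ \cite{IS}). Indeed, (\ref{eq:Gamma}) gives
\begin{equation}
\tfrac{d}{dt}\Gamma_i^{-1}=\chi_i\big(\eta_{c1i}\psi_i\psi_i^T-\beta_i\Gamma_i^{-1}\big),\label{eq:Ginv}
\end{equation}
so for a unit vector $y$, the number $y^T\Gamma_i^{-1}y$ stays positive and cannot increase while it exceeds $\eta_{c1i}\sup_{\cZ}\|\omega_i\|^2/\beta_i$. Since $\rho_i\ge1+\nu_i\underline\Gamma_i\|\omega_i\|^2$, at the current state and at the sample points
\[
\|\psi_i\|\le\overline\psi_i\triangleq\frac{1}{2\sqrt{\nu_i\underline\Gamma_i}}.
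\]
The Lyapunov function is
\[
V_L\triangleq\sum_i\Big(V_i^*+\tfrac12c_i^T\Gamma_i^{-1}c_i+\tfrac12\|a_i\|^2\Big).
\]
Let $\lv,\uv$ be any class $\mathcal K$ functions with $\lv(\|Z\|)\le V_L\le\uv(\|Z\|)$ for $Z\in\cZ$ and $\underline\Gamma_iI\preceq\Gamma_i\preceq\overline\Gamma_iI$.

Let $e_i(x)$ be the BE (\ref{eq:BE}) at the ideal weights, and put
\begin{gather*}
B_{ij}\triangleq\tfrac14\big(2W_i^T\sigma_i'G_j-W_j^T\sigma_j'G_{ij}\big)\sigma_j'^T,\\
\kappa_i\triangleq\eta_{c2i}\underline c_{xi},\qquad\lambda_i\triangleq\eta_{a1i}+2\eta_{a2i}.
\end{gather*}
The constants in the theorem, numbered as in \cite{KKD}, are
\begin{align*}
\iota_1&\triangleq\tfrac12\sup\|\nabla V_i^*G_j\sigma_j'^T\|,\quad\iota_2\triangleq\sup\|\langle\psi_iB_{ij}\rangle_i\|,\\
\iota_3&\triangleq\sup\Big|\sum_{i,j}\Big(\tfrac12\nabla V_i^*G_j-\tfrac14(2W_j^T\sigma_j'+\epsilon_j')G_{ij}\Big)\epsilon_j'^T\Big|,\\
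\iota_4&\triangleq\sup\|S_{ij}\|,\quad\iota_{5i}\triangleq\tfrac12\eta_{c1i}\overline\psi_iL_f\overline\epsilon_i',\\
\iota_8&\triangleq\frac{\iota_4}4\sum_i(\eta_{c1i}+\eta_{c2i})\overline\psi_i\overline W_i,\\
\iota_{9i}&\triangleq N\iota_1+(\eta_{a2i}+\iota_8)\overline W_i,\\
\iota_{10i}&\triangleq\overline\psi_i\Big(\eta_{c1i}\sup|e_i+\epsilon_i'f|+\eta_{c2i}\max_k|e_i(x_{ik})|\Big),\\
\iota&\triangleq\iota_3+\sum_i\Big(\frac{2\iota_{9i}^2}{\lambda_i}+\frac{\iota_{10i}^2}{\kappa_i}\Big),\\
v_l&\triangleq\frac12\min_i\min\Big\{\frac{q_i}2,\frac{\kappa_i}4,\frac{\lambda_i}8\Big\}.
\end{align*}
Suprema are taken over $\cZ$ and the values of $\Gamma_i$, and in $\iota_1,\iota_2,\iota_4$ also over $i,j$. The supremum in $\iota_4$ includes the sample points, as is tacitly required in \cite{KKD}. By (\ref{eq:HJ}), $e_i+\epsilon_i'f$ and $e_i(x_{ik})$ are the quantities called $\Delta_i$ and $\Delta_i^k$ there. The gain conditions are that, for some $\zeta>0$ and all $i$,
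\begin{equation}
\begin{gathered}
q_i>2\iota_{5i},\qquad\kappa_i>2\iota_{5i}+N\zeta\iota_2+\eta_{a1i},\\
\lambda_i>4\iota_8+2N\iota_2/\zeta.
\end{gathered}\label{eq:gains}
\end{equation}

Two of these constants are corrected. First, $\iota_2$ is printed in \cite{KKD} with $3W_j^T\sigma_j'G_{ij}-2W_i^T\sigma_i'G_j$ in place of the parenthesis in $B_{ij}$. This comes from the sign of the term linear in $a_j$ in \cite[(15)]{KKD}, which is opposite to the sign given by (\ref{eq:BE}). Second, $\lambda_i$ is printed as $2\eta_{a1i}+\eta_{a2i}$, although the use of Young's inequality there leaves $\eta_{a1i}+2\eta_{a2i}$.

Algorithm~1 of \cite{KKD} selects $\cZ$ so that, for some $s$,
\begin{equation}
\lv(\overline s)=\uv(s),\qquad\|Z(t_0)\|<s,\qquad\sqrt{\iota/v_l}\le s.\label{eq:ball}
\end{equation}
The last inequality is the stopping test in its first two iterations, and is what the enlarged basis must achieve in its third. Only (\ref{eq:ball}) is used below. It is a hypothesis, and is not claimed to be attainable in every game.

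\begin{thm}\label{thm}
Suppose that Assumption~\ref{ass} holds and that (\ref{eq:gains}) holds on a ball $\cZ$ satisfying (\ref{eq:ball}). Then the solution of (\ref{eq:sys}) under (\ref{eq:u}) and (\ref{eq:critic})--(\ref{eq:actor}) exists for all $t\ge t_0$, and
\begin{align*}
\|Z(t)\|&\le\lv^{-1}\Big(\uv\big(\max\{\|Z(t_0)\|,\sqrt{\iota/v_l}\}\big)\Big),\quad t\ge t_0,\\
\|Z(t)\|&\le\lv^{-1}\Big(\uv\big(\sqrt{\iota/v_l}\big)\Big),\quad t\ge t_0+2\uv(s)/\iota.
\end{align*}
Moreover, $\|\hat u_i-u_i^*\|\le\frac12\|R_{ii}^{-1}\|\overline g_i(\overline\sigma_i'\|a_i\|+\overline\epsilon_i')$ for $\|x\|\le\overline s$. Thus the state, the weight errors, and the policy errors are UUB.
\end{thm}

\begin{IEEEproof}
Consider the solution while $Z$ stays in $\cZ$. With $H_i\triangleq\langle\psi_i\omega_i^T\rangle_i$, the critic law reads
\[
-\Gamma_i^{-1}\dot{\hW}_{ci}=H_i\hW_{ci}+\sum_jK_{ij}\hW_{aj}+\langle\psi_ix^TQ_ix\rangle_i.
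\]
Substitute $\hW_{ci}=W_i-c_i$ and $\hW_{ai}=W_i-a_i$ here and in (\ref{eq:actor}), \emph{leaving $H_i$ and $K_{ij}$ untouched}. This gives
\begin{equation}
\begin{aligned}
\Gamma_i^{-1}\dot c_i&=-H_ic_i-\sum_jK_{ij}a_j+d_{ci},\\
\dot a_i&=\eta_{a1i}(c_i-a_i)-\eta_{a2i}a_i+\sum_jK_{ji}^Tc_j+d_{ai},
\end{aligned}\label{eq:lin}
\end{equation}
where $d_{ai}=\eta_{a2i}W_i-\sum_jK_{ji}^TW_j$, $d_{ci}=\langle\psi_ib_i\rangle_i$, and
\[
b_i=\omega_i^TW_i+x^TQ_ix+\frac14\sum_jW_j^TS_{ij}\hW_{aj}=e_i+\sum_jB_{ij}a_j.
\]
The last equality holds because $b_i$ is affine in the $a_j$, with coefficients $B_{ij}$ and value $e_i$ at zero. By the definitions of the constants,
\begin{align*}
\|d_{ci}\|&\le2\iota_{5i}\|x\|+\iota_{10i}+\iota_2\textstyle\sum_j\|a_j\|,\\
\|d_{ai}\|&\le\eta_{a2i}\overline W_i+\iota_8(\overline W_i+\|a_i\|).
\end{align*}

The terms in $K$ contribute $\sum_{i,j}(a_i^TK_{ji}^Tc_j-c_i^TK_{ij}a_j)=0$ to $\dot V_L$. Assumption~\ref{ass}, (\ref{eq:Ginv}), and $\rho_i\ge1$ give $H_i-\frac12\frac d{dt}\Gamma_i^{-1}\succeq\kappa_iI$, whatever the value of $\chi_i$. For the state,
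\begin{equation}
\hat u_j-u_j^*=\tfrac12R_{jj}^{-1}g_j^T(\sigma_j'^Ta_j+\epsilon_j'^T),\label{eq:du}
\end{equation}
so (\ref{eq:HJ}), after the nonpositive terms $-\frac14W_j^TS_{ij}W_j$ are discarded, yields $\sum_i\dot V_i^*\le\iota_3+\sum_i(N\iota_1\|a_i\|-q_i\|x\|^2)$. Therefore,
\begin{align}
\dot V_L\le\iota_3+\sum_i\Big[&-q_i\|x\|^2-\kappa_i\|c_i\|^2\nonumber\\
&-(\eta_{a1i}+\eta_{a2i}-\iota_8)\|a_i\|^2\nonumber\\
&+\iota_{10i}\|c_i\|+\iota_{9i}\|a_i\|+\eta_{a1i}\|c_i\|\|a_i\|\nonumber\\
&+\|c_i\|\Big(2\iota_{5i}\|x\|+\iota_2\textstyle\sum_j\|a_j\|\Big)\Big].\label{eq:Vdot}
\end{align}
Apply $2yz\le\theta y^2+z^2/\theta$ to the three products, with $y=\|c_i\|$, $\theta=\zeta$ in the last one, and $\theta=1$ in the others. By (\ref{eq:gains}), the coefficients of the squares are then at most $-q_i/2$, $-\kappa_i/2$, and $-\lambda_i/4$. Spending half of the last two on the linear terms gives
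\begin{equation}
\dot V_L\le\iota-2v_l\|Z\|^2.\label{eq:final}
\end{equation}

Put $\mu\triangleq\sqrt{3\iota/(4v_l)}<s$. If $V_L\ge\uv(\mu)$, then $\|Z\|\ge\mu$, and $\dot V_L\le-\iota/2$ by (\ref{eq:final}). Hence,
\[
V_L(t)\le\max\Big\{\uv(\mu),\ \uv(\|Z(t_0)\|)-\frac\iota2(t-t_0)\Big\}<\lv(\overline s).
\]
Thus $Z$, which starts in the interior of $\cZ$, never reaches the boundary. The solution stays in a compact set and exists for all time. Both bounds on $Z$ follow from the last display, and the policy bound follows from (\ref{eq:du}).
\end{IEEEproof}

The following two remarks concern the statement printed in \cite{KKD}. Neither is needed for Theorem~\ref{thm}.

\begin{rem}[The printed actor law can diverge]\label{rem:false}
Let $n=1$, $N=2$, $R_{ij}=1$, $Q_i=w\triangleq1/100$, and
\begin{gather*}
g_2(x)=g_1(-x)=\max\{0,1-|x-1|\},\\
f(x)=-x+\tfrac w4x\big(g_1^2(x)+g_2^2(x)\big).
\end{gather*}
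Then $V_1^*=V_2^*=wx^2/2$ solve (\ref{eq:HJ}), and the associated policies are exponentially stabilizing. Take $\sigma_1=-\sigma_2=x^2/2$, so that $W_1=-W_2=w$ and $\epsilon_i=0$. Use the single sample points $x_{11}=1$ and $x_{21}=-1$. Let $\eta_{c2i}=48$, and let all other gains, $\overline\Gamma_i$, and $\Gamma_i(t_0)$ equal $1$. If $x(t_0)=0$, then $x\equiv0$ and $\Gamma_i\equiv1$.

Under the printed actor law, the set where $\hW_{a1}=-\hW_{a2}=A$ and $\hW_{c1}=-\hW_{c2}=C$ is invariant. On it, the regressors at the sample points are $\omega_2=-\omega_1=h\triangleq1-w/4+A/2$. With $\gamma\triangleq48h/(1+h^2)$, the update laws reduce to
\[
\dot C=\gamma\big(w+\tfrac14A^2-hC\big),\qquad\dot A=C-2A+\tfrac14\gamma AC.
\]
In the region $A\ge6$, $4C\ge A$, one has $A/2\le h\le2A/3$ and $48\le\gamma A\le96$. Hence $\dot A\ge13C-2A>A$. On the edge $4C=A$, one has $4\dot C\ge\gamma A^2/3>\dot A$. The region is therefore forward invariant, and the vector field grows at most linearly in it. The solution starting from $(A,C)=(6,2)$ exists for all time and satisfies $A(t)\ge6e^{t-t_0}$.

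All the printed hypotheses hold. Since $h\ge3$, Assumption~\ref{ass} holds with $\underline c_{xi}\ge9/10$. Take $\overline W_i=\overline\epsilon_i'=w$ and $L_f=1$. Since $\max|xg_j(x)|=1$, on every ball of radius at least $1$ the printed constants satisfy
\begin{gather*}
\iota_1=w/2,\quad\iota_2\le245w/8,\quad\iota_3=\iota_{10i}=0,\\
\iota_4=1,\quad\iota_{5i}=w/4,\quad\iota_8=49w/4.
\end{gather*}
So the printed gain conditions hold with $\zeta=1$. The constants $\iota$ and $v_l$ are the same on all these balls, so Algorithm~1 stops by its second iteration. Nevertheless, the actor weights are unbounded.
\end{rem}

\begin{rem}[The printed gain conditions]\label{rem:printed}
Keep Assumption~\ref{ass} and the law (\ref{eq:actor}), but suppose that (\ref{eq:gains}) holds on $\cZ$ with the printed $\iota_2$ and with $\lambda_i=2\eta_{a1i}+\eta_{a2i}$. The form (\ref{eq:lin}) is valid about any constant reference weights. Use $a_i^\circ\triangleq3W_i-\hW_{ai}$ in place of $a_i$, and define $Z^\circ$ and $V_L^\circ$ accordingly. The factor $\frac14$ in $b_i$ becomes $\frac34$, so
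\[
b_i^\circ=e_i^\circ-\frac14\sum_j\big(3W_j^T\sigma_j'G_{ij}-2W_i^T\sigma_i'G_j\big)\sigma_j'^Ta_j^\circ,
\]
where $e_i^\circ$ is the BE at critic weights $W_i$ and actor weights $3W_j$. This is exactly the coefficient in the printed $\iota_2$. In $d_{ai}$, the term $\eta_{a2i}W_i$ becomes $(2\eta_{a1i}+3\eta_{a2i})W_i$. Thus (\ref{eq:Vdot}) holds for $V_L^\circ$, with $e_i^\circ$ used in $\iota_{10i}$ and with $\iota_3,\iota_{9i}$ replaced by
\[
\iota_3+2N\iota_1\textstyle\sum_j\overline W_j,\qquad N\iota_1+(2\eta_{a1i}+3\eta_{a2i}+3\iota_8)\overline W_i.
\]
Let $\iota^\circ$ be formed from these constants as $\iota$ was. Take $\theta=3/2$ for the product containing $\eta_{a1i}$. Since $\eta_{a1i}\le\min\{\kappa_i,\lambda_i/2\}$ and $\eta_{a1i}+\eta_{a2i}\ge\lambda_i/2$, the coefficients of the squares are at most $-q_i/2$, $-\kappa_i/4$, and $-\lambda_i/12$. Hence $\dot V_L^\circ\le3\iota^\circ-\frac23v_l\|Z^\circ\|^2$.

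Finally, $\|Z-Z^\circ\|=2\|W\|$, where $W$ stacks the $W_i$. The last paragraph of the proof then shows that $Z$ is UUB, provided $\overline s\ge2\|W\|+\lv^{-1}(\uv(s))$ for some $s>\max\{\|Z^\circ(t_0)\|,3\sqrt{\iota^\circ/v_l}\}$. No claim is made for the printed constants without this enlargement of the ball.
\end{rem}

\section{Conclusion}

With the actor indices corrected, the concurrent learning update laws of \cite{KKD} form a linear system in the weights whose nonlinear coupling is skew-symmetric. Under the rank condition and the corrected gain and ball conditions, ultimate boundedness follows from two forcing bounds and one Lyapunov inequality, valid with or without saturation. The correction of the indices cannot be omitted. The rank condition remains an assumption on the trajectory, and conditions that guarantee it in advance are not addressed here.

\begin{thebibliography}{11}
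\bibitem{Starr} A. W. Starr and Y. C. Ho, ``Nonzero-sum differential games,'' \emph{J. Optim. Theory Appl.}, vol.~3, no.~3, pp.~184--206, 1969.
\bibitem{Basar} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}. SIAM, 1999.
\bibitem{VL} K. G. Vamvoudakis and F. L. Lewis, ``Multi-player non-zero-sum games: Online adaptive learning solution of coupled Hamilton-Jacobi equations,'' \emph{Automatica}, vol.~47, pp.~1556--1569, 2011.
\bibitem{KKD} R. Kamalapurkar, J. Klotz, and W. E. Dixon, ``Concurrent learning-based online approximate feedback-Nash equilibrium solution of $N$-player nonzero-sum differential games,'' arXiv:1310.1384, 2013.
\bibitem{CJ} G. V. Chowdhary and E. N. Johnson, ``Theory and flight-test validation of a concurrent-learning adaptive controller,'' \emph{J. Guid. Control Dyn.}, vol.~34, no.~2, pp.~592--607, 2011.
\bibitem{JAS} R. Kamalapurkar, J. R. Klotz, and W. E. Dixon, ``Concurrent learning-based approximate feedback-Nash equilibrium solution of $N$-player nonzero-sum differential games,'' \emph{IEEE/CAA J. Autom. Sinica}, vol.~1, no.~3, pp.~239--247, 2014.
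\bibitem{KWD} R. Kamalapurkar, P. Walters, and W. Dixon, ``Concurrent learning-based approximate optimal regulation,'' arXiv:1304.3477, 2013.
\bibitem{KRD} R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, ``Efficient model-based reinforcement learning for approximate online optimal control,'' arXiv:1502.02609, 2015.
\bibitem{SL} J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.
\bibitem{IS} P. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\end{thebibliography}

\end{document}
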